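# On uniform k-partition problems for piecewise polynomial L-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-partition of an $m\times k$ matrix is obtained by permuting each of its rows. Dell'Olmo, Hansen, Pallottino and Storchi studied, one by one, the problems in which a column is measured by its minimum, maximum, range or sum. We consider every linear combination of order statistics whose weights are the increments of a fixed piecewise polynomial function $h$, with rational data and continuous from one side at each interior point. With $m$ and $k$ part of the input, we prove three dichotomy theorems. The sum of the column measures can be optimized in polynomial time if $h$ is convex or concave. The largest measure can be minimized in polynomial time for single order statistics and for three explicit families of pairs. The difference between the largest and the smallest measure can be minimized in polynomial time for multiples of an order statistic or of a weighted midrange. Every other case of these problems is strongly NP-hard.

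**Key words:** Partition, matrix permutation, order statistics, dichotomy, complexity.

## 1 Introduction

Let $W$ be a rational matrix with $m$ rows and $k$ columns. Permuting each row separately produces $k$ new columns, each holding one entry of every row. These columns form a *k-partition* of $W$. An *inner measure* assigns a number to each column, and a *global measure* combines the $k$ numbers into the objective.

Dell'Olmo, Hansen, Pallottino and Storchi [2] used the minimum, the maximum, the range and the sum at both levels. Of the resulting 32 problems they found 28 polynomial and three NP-hard, and they left one open. Their tables raise a general question: which property of a measure decides the complexity?

Their four inner measures are *L-statistics*, that is, linear combinations of the sorted entries. So are quantiles, trimmed means, the midrange, the interquartile range and Gini's mean difference. We answer the question for a class containing all of these, and for all five objectives that involve every column. The tractable measures turn out to be few, but they include families that need new algorithms. The case left open in [2] is one instance of the third theorem.

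Earlier complexity results concern particular measures. Balancing column sums was studied by Coffman and Yannakakis [1], Hsu [5] and Haus [4]. The closest work after [2] is that of Kawase, Kimura, Makino and Sumita [6], who combine minima, maxima and sums in matroid partitions. They prove that minimizing a sum of maxima is strongly NP-hard there, by a reduction from densest subgraph. The encoding of edges in Section 5.2 follows that idea, and Lemma 9 should be seen as a variant of their result. The easy half of Theorem 1 is classical in substance: see Lorentz [8] for sorted rows, and Rychlik [10] for the role of convexity in bounding expected L-statistics.

Section 2 defines the measures and states the theorems. Section 3 treats the easy problems, Section 4 the other polynomial ones, and Section 5 the NP-hard ones. Section 6 lists what is not covered, and Section 7 gives an application.

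## 2 Notation and problem definition

Call $h:[0,1]\to\mathbb R$ *admissible* if:

- $h(0)=0$ and $h(1)$ is rational;
- finitely many rational points cut $(0,1)$ into open intervals, on each of which $h$ is a polynomial with rational coefficients;
- at each of these points, $h$ equals its left or its right limit.

The measure of a column $C$ with entries $x_1\ge\dots\ge x_m$ is
$$f(C)=\sum_{r=1}^m\lambda_rx_r,\qquad \lambda_r=h\Big(\frac rm\Big)-h\Big(\frac{r-1}m\Big).\tag{1}$$
For example, $h(u)=u$ gives the mean and $h(u)=u(1-u)$ gives half of Gini's mean difference. The indicator of $(0,1)$ gives the range.

If $h$ is a step function with one jump, $f$ is a multiple of an *order statistic*. This is the maximum for a jump at 0 and the minimum for a jump at 1. Any other order statistic is *interior*, and the number of entries on each side of it grows linearly with $m$.

If $h$ is a step function with two jumps, we call $f$ a *two-term measure* and write
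$$f=ax+by,\qquad ab\ne0,$$
where $x$ is the lower and $y$ the upper order statistic. The distance between their ranks grows linearly with $m$. For small $m$ the ranks may coincide, and $f$ is then a multiple of one order statistic.

As in [2], $U$, $L$ and $\Sigma$ denote the largest, the smallest and the total of the $k$ column measures, and $\Delta=U-L$. A problem is written, for instance, $min(f,U)$. In Theorems 1–3, $h$ is a fixed admissible function, while $m$ and $k$ belong to the input.

**Theorem 1:** Problems $min(f,\Sigma)$ and $max(f,\Sigma)$ are polynomial if $h$ is convex or concave on $[0,1]$. Otherwise both are strongly NP-hard.

**Theorem 2:** Problem $min(f,U)$ is polynomial if $f$ is a multiple of an order statistic, or a two-term measure satisfying one of the following:

(i) $a>0$ and $x$ is the minimum;

(ii) $b<0$ and $y$ is the maximum;

(iii) $x$ is the minimum and $y$ is the maximum.

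Otherwise it is strongly NP-hard. Problem $max(f,L)$ is equivalent to $min(-f,U)$.

**Theorem 3:** Problem $min(f,\Delta)$ is polynomial if $f$ is a multiple of an order statistic, or if $f=a\min+b\max$ with $ab>0$. Otherwise it is strongly NP-hard.

Table 1 shows some consequences. "Median" means the lower or the upper median, and "hard" means strongly NP-hard.

Table 1: complexity for some common measures

| $f$ | $min$ or $max$ $\Sigma$ | $min\ U$ | $max\ L$ | $min\ \Delta$ |
|---|---|---|---|---|
| minimum, maximum | P | P | P | P |
| range | P | P | P | hard |
| mean, Gini's mean difference | P | hard | hard | hard |
| median, midrange | hard | P | P | P |
| median + minimum | hard | P | hard | hard |
| median − minimum | hard | hard | P | hard |
| interquartile range, symmetric trimmed mean | hard | hard | hard | hard |

Three observations will be used repeatedly.

*Mirroring.* Negating $W$ and replacing $h(u)$ by $h(1-u)-h(1)$ preserves every column measure. For a two-term measure it replaces $(a,b)$ by $(-b,-a)$ and exchanges the roles of the minimum and the maximum.

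*Dominance.* If $\alpha_j\le\beta_j$ for all $j$, then for each $c$ the $c$-th smallest $\alpha_j$ is at most the $c$-th smallest $\beta_j$.

*Thresholds.* Adding a constant to all entries does not change the problems. For nonnegative entries, let $c_j(t)$ count the entries of column $j$ that are at least $t$. Then
$$\Sigma=\int_0^\infty\sum_{j=1}^k h\big(c_j(t)/m\big)\,dt.\tag{2}$$

## 3 The easy problems

The *sorted partition* puts every row in increasing order.

For the *balanced partition*, list all entries in decreasing order and cut the list into $m$ blocks of size $k$. Each entry joins its row to its block, which gives a $k$-regular bipartite multigraph. By König's theorem it splits into $k$ perfect matchings, and these are the columns. Each column thus has one entry from every block.

**Lemma 1:** If $h$ is convex, the sorted partition maximizes $\Sigma$ and the balanced partition minimizes it. If $h$ is concave, their roles are exchanged.

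**Proof:** Fix $t$, and let row $i$ have $r_i$ entries that are at least $t$. Any $s$ columns contain at most $\sum_i\min(r_i,s)$ such entries, and the sorted partition attains this bound for all $s$. Its vector $(c_j(t))_j$ therefore majorizes that of any other partition. In the balanced partition the $c_j(t)$ differ by at most one, so its vector is majorized by every other. Apply Karamata's inequality in (2). □

**Lemma 2:** For a multiple of an order statistic, the balanced partition minimizes $U$ and maximizes $L$. For $f=a\min+b\max$ with $a<0<b$, the sorted partition minimizes $U$.

**Proof:** Consider the $r$-th largest entry of each column. In the balanced partition it lies in block $r$. In any partition, some column contains $r$ of the first $(r-1)k+1$ entries of the list, and some column contains at most $r-1$ of the first $rk-1$. Hence neither end of block $r$ can be improved upon.

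For the second statement, take any partition with $U\le T$. Let $x_{(c)}$ and $y_{(c)}$ be its $c$-th smallest column minimum and column maximum. Dominance gives $ax_{(c)}+by_{(c)}\le T$. It also shows that the $c$-th smallest entry of every row lies in $[x_{(c)},y_{(c)}]$. So the sorted partition has $U\le T$. □

The three objectives not covered by Theorems 1–3 concern only one or two columns.

**Lemma 3:** If $h$ is admissible and piecewise linear, then $max(f,U)$, $min(f,L)$ and $max(f,\Delta)$ are polynomial.

**Proof:** We must optimize $f(C)$ over one column, or $f(C)-f(C')$ over two disjoint columns. The ranks split into a bounded number of runs on which $\lambda_r$ is constant. Try all choices of values separating consecutive runs. Each run then needs a prescribed number of entries from a prescribed interval, and the objective is additive. A dynamic program over the rows, recording how many entries each run has received, finds the optimum. □

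## 4 The classes of polynomial problems

A two-term measure takes at most $(mk)^2$ values on a given matrix. It is therefore enough to test given bounds on it.

We often ask whether several columns can each be given a prescribed number of entries, from distinct rows and below a prescribed threshold, without using an entry twice. This is a flow problem, with a node for each column, each column–row pair and each entry.

### 4.1 Partitions obtained by spreading the smallest entries

**Lemma 4:** If $a,b>0$ and $x$ is the minimum, then $min(f,U)$ is polynomial.

**Proof:** Let $y$ be the $q$-th smallest entry. A column $C$ has $f(C)\le T$ exactly when it has $q$ entries not exceeding $t(C)=(T-a\min C)/b$. Break ties once and for all, and call the $k$ smallest entries of $W$ *small*. We show that a feasible partition can be made to have one small entry per column.

Suppose that $C$ has two small entries and $C'$ has none. Keep the thresholds $t=t(C)$ and $t'=t(C')$ fixed, and note that $t\ge t'$. The second smallest entry of $C$, say in row $i$, is at most $\min C'\le t'$. Exchange the entries of row $i$ between the two columns. Then $C$ keeps its minimum, and $C'$ receives a new minimum that is no larger than before.

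Column $C'$ still has $q$ entries at most $t'$. If $C$ now has only $q-1$ entries at most $t$, then $C'$ gave away an entry above $t$. So $C'$ has $q$ entries at most $t'$ outside row $i$. In one of their rows the entry of $C$ exceeds $t$, and we exchange that row as well. Both columns are now feasible, and one more column has a small entry.

Once the small entries are spread, all thresholds are known and a flow decides feasibility. □

### 4.2 Partitions obtained by choosing the maxima greedily

**Lemma 5:** If $a>0>b$ and $y$ is the maximum, then $min(f,U)$ is polynomial.

**Proof:** Let $x$ be the $p$-th smallest entry, with $p<m$. Put $t(e)=(T-be)/a$, which increases with $e$. A *team* consists of an entry $e$, its *head*, and $p$ *members* not exceeding $t(e)$, all in different rows. A column has $f\le T$ exactly when it contains a team.

It suffices to find $k$ teams with distinct heads and distinct members, even if a head is also a member of another team. Indeed, a row then supplies $u$ members and $v$ heads, with $u+v\le k$. Replace its members by its $u$ smallest entries and its heads by its $v$ largest, preserving their order. The teams remain valid and become disjoint.

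*The algorithm.* Scan the entries in decreasing order, keeping a set $G$ of accepted heads, and stop when $|G|=k$. Let $e$ be the current entry and $N=k-|G|$. Accept $e$ if members can be found simultaneously for $G$, for $e$, and for $N-1$ headless teams with threshold $t(e)$. This test is a flow problem. If $k$ heads are accepted, the last test supplies a solution.

*Correctness.* Assume that a solution exists. We show by induction that some solution has exactly $G$ as its set of heads among the scanned entries. Take such a solution just before $e$ is scanned, and call its other $N$ teams *open*. Their thresholds are at most $t(e)$.

If $e$ is a head of this solution, the test succeeds. Thus only one case needs an argument: $e$ is accepted but is not a head. Let $i$ be its row. If some open team has no member in row $i$, make $e$ its head.

Otherwise, let $z_j$ count the members of open teams in row $j$, so that $z_i=N$. Let $z'_j$ be the corresponding count for the $N$ teams outside $G$ in the test. Then $z'_i<N$, all $z'_j\le N$, and both vectors sum to $pN$.

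Merge these $N$ teams into one node, which may draw any entries not exceeding $t(e)$ through one arc per row. The solution and the test give two integral flows in the resulting network. Decompose their difference into simple cycles that agree with it in sign. One cycle lowers $z_i$ and raises some $z_l<z'_l\le N$. After applying this cycle, all teams of $G$ are still served, and the merged node has one entry fewer in row $i$ and one more in row $l$.

Choose an open team with no member in row $l$. All thresholds in $G$ are at least $t(e)$, so the entries of a row not exceeding $t(e)$ are interchangeable for $G$. We may therefore assume that the open teams keep their old members, except that the chosen team trades its member in row $i$ for the new entry in row $l$. This team can now take $e$ as its head. □

### 4.3 Partitions obtained by pairing minima with maxima

**Lemma 6:** If $f=a\min+b\max$ with $ab>0$, then $min(f,\Delta)$ is polynomial.

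**Proof:** Scale $f$ so that $a,b>0$ and $a+b=1$. We test whether all columns can satisfy $A\le f\le B$. Call an entry $v$ *low* if $v<A$ and *middle* if $A\le v\le B$. Put
$$\rho(v)=\frac{B-bv}{a},\qquad d(v)=\min\{v,\rho(v)\},\qquad \omega=\frac{B-A}{a}.$$
Note that $d(v)\le B$ always, and that $d(v)=v$ for $v\le B$.

A column with minimum $x$ has $f\le B$ exactly when all its entries have $d(v)\ge x$. It has $f\ge A$ automatically unless $x$ is low. In that case it needs an entry $v$ with $\rho(v)\le x+\omega$, and such a $v$ is not low.

*A queueing model.* The *times* are the numbers $v$, $\rho(v)$ and $B$. An *assignment* sends some of the low entries to rows other than their own. An entry $x$ sent to row $i$ joins a queue there at time $x$. Each non-low entry $v$ of row $i$ *serves* the oldest waiting entry, if there is one, at time $\rho(v)$. Arrivals precede simultaneous services.

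The *leaders* are the assigned low entries and the middle entries that serve nobody. We write:

- $q_i(t)$ for the length of queue $i$ after time $t$;
- $N(t)$ for the number of leaders not exceeding $t$;
- $n_i(t)$ for the number of entries of row $i$ with $d(v)\le t$.

Call the assignment *good* if, for all rows $i$ and times $t$,
$$q_i(t)\le\#\{\text{non-low }v\text{ in row }i:\ t<\rho(v)\le t+\omega\},\tag{3}$$
$$n_i(t)+q_i(t)\le N(t)\quad\text{whenever }t\le B\text{ and }N(t)<k.\tag{4}$$

*A good assignment gives a partition.* By (3), nobody waits longer than $\omega$. Since $n_i(B)=k$, condition (4) gives $N(B)\ge k$. Put the $k$ smallest leaders in different columns, each low leader together with its server.

Every remaining entry $v$ must go to a free cell of a column whose leader is at most $d(v)$. These sets of columns are nested, so Hall's condition need only be checked at each time $t\le B$. It is trivial if $N(t)\ge k$. Otherwise, among the $N(t)$ available cells of row $i$, at most $q_i(t)$ are occupied by entries with $d(v)>t$. Hall's condition then follows from (4).

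*A partition gives a good assignment.* Send each low column minimum to the row of the maximum of its column. Letting these maxima act as servers gives an *original* schedule, in which nobody waits longer than $\omega$. Serving as early as possible only shortens the queues, so (3) holds.

Fix $t\le B$, and let $N^*$ count the columns with minimum at most $t$. Let $\mu_j$ and $\mu'_j$ count the servers of value at most $t$ in row $j$, in the original and in the early schedule respectively. Smaller entries serve later, so $\mu'_j\le\mu_j$. No column minimum is an original server, and hence
$$N(t)\ge N^*+\mu_i-\mu'_i.$$
These $N^*$ columns contain all entries of row $i$ with $d(v)\le t$. They also contain the original servers of the entries waiting in queue $i$ after time $t$, and all but at most $\mu_i$ of those have $d(v)>t$. Therefore
$$n_i(t)+q_i(t)\le N^*+\mu_i\le N(t)+\mu'_i.$$

This proves (4) if $\mu'_i=0$. If $t=B$, then $N(t)\ge N^*=k$. In the remaining case $A\le t<B$ and $\mu'_i>0$. There are no arrivals after time $t$, and queue $i$ stays nonempty until time $\rho(t)>t$. All $k-n_i(t)$ entries with $d(v)>t$ therefore serve somebody. So $q_i(t)\ge k-n_i(t)+\mu'_i$, and again $N(t)\ge k$.

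*Finding a good assignment.* Maintain a function $\bar N$, initially equal to $k$, such that $\min(k,N)\le\bar N$ for every good assignment. Build a network with unit sources at the low entries, unit sinks at the non-low entries, and a path through the times for each row. A source $x$ may enter the path of any other row at time $x$. A sink $v$ is attached to the path of its row at time $\rho(v)$.

Bound the flow along path $i$ after time $t$ by the right side of (3). If $t\le B$ and $\bar N(t)<k$, bound it also by $\bar N(t)-n_i(t)$. Every good assignment is a feasible flow, so a negative bound proves that there is none.

Define $N$ for flows as for assignments. For $t<A$, it is the flow out of the sources of value at most $t$. For $t\ge A$, it is a constant plus the flow into the sinks of value above $t$. Augmenting from the sources in increasing order gives a maximum flow that is best for all $t<A$. Augmenting to the sinks in decreasing order gives one that is best for all $t\ge A$. Gluing the two along a minimum cut gives an integral flow that is best for all $t$, as in Megiddo [9].

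If this flow has $N\ge\bar N$ at all times $t\le B$, its assignment is good, because serving early shortens the queues and does not decrease $N$. Otherwise replace $\bar N$ by $\min(\bar N,N)$ and repeat. There are $O(mk^2)$ repetitions. □

### 4.4 A fixed number of rows

The next result applies to arbitrary weights. It shows that the new hardness results for $\Sigma$ and $U$ need an unbounded number of rows.

**Theorem 4:** Fix $m$ and $\lambda\in\mathbb Q^m$. Both $\Sigma$ problems are polynomial. Problem $min(f,U)$ is polynomial if at most two weights are nonzero, and strongly NP-hard otherwise.

**Proof:** For $\Sigma$, insert the entries in decreasing order. For each set of rows, record how many columns have exactly those rows filled. There are at most $(k+1)^{2^m}$ states, and each insertion has a known weight, so dynamic programming applies.

Hardness is Lemma 7 below, and one nonzero weight is covered by Lemma 2. So let $x$ and $y$ be the $p$-th and $q$-th smallest entries. By mirroring, exclude $a,b<0$, and put $\varphi(t)=(T-at)/b$. Give each column an ordering of its cells and a level $t$, chosen among the entries of $W$. Impose the following conditions:

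- if $a,b>0$: the first $p$ cells are at most $t$, the next $q-p$ are at most $\varphi(t)$, and $t\le\varphi(t)$;
- if $a>0>b$: the first $p$ cells are at most $t$, and those from the $q$-th on are at least $\varphi(t)$;
- if $a<0<b$: the cells from the $p$-th on are at least $t$, the first $q$ are at most $\varphi(t)$, and $t\le\varphi(t)$.

These conditions imply $f\le T$. A feasible column satisfies them with its increasing order and $t=x$. Each row must now be matched to $k$ intervals. By Hall's theorem this is possible exactly when no interval $J$ contains more of them than it contains entries of the row.

Build the columns in order of increasing level. Record how often each row has taken each position, and guess the final counts in advance. The function $\varphi$ is monotone, and in the first case $t\le T/(a+b)\le\varphi(t)$. So the counts decide Hall's condition for half-lines ending at the current $t$ or $\varphi(t)$.

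Bounded intervals $J$ matter only in the third case, where $J=[t_c,\varphi(t_{c'})]$ with $c\le c'$. Let $g(c)$ count the bounded intervals of the row in the first $c$ columns. The condition reads
$$g(c')-\#\{\text{entries}\le\varphi(t_{c'})\}\le g(c-1)-\#\{\text{entries}<t_c\}.$$
It suffices to store the running minimum of the right side for each row. The number of states is polynomial. □

## 5 NP-hardness results

We use three problems from [3]:

- Numerical 3-Dimensional Matching, which is strongly NP-complete;
- Monotone Satisfiability, in which each clause is entirely positive or entirely negative;
- Clique, which remains NP-complete on regular graphs (take complements of cubic graphs in Independent Set).

For Clique, the graph has $\nu$ vertices and edges $e_1,\dots,e_\mu$. The required size is $K$, where $2\le K<\nu$ and $\kappa=\binom K2\le\mu$. After scaling, all entries constructed below are polynomially bounded integers.

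### 5.1 Three nonzero weights

**Lemma 7:** If three weights are nonzero for some fixed $m$, then $min(f,U)$ and $min(f,\Delta)$ are strongly NP-hard for that $m$.

**Proof:** This extends the reduction of [2]. Fill row $r$ with $(m-r)M$, for a large $M$. For three ranks $r$ with $\lambda_r\ne0$, add to row $r$ one of the three lists of the matching instance, divided by $\lambda_r$. Row $r$ then has rank $r$ in every column. So $f$ is a constant plus the sum of one number from each list. A numerical matching exists exactly when all column measures can equal their fixed average. □

### 5.2 The sum of the measures

In this subsection an instance is described by a sequence of *levels* with positive weights. At each level, each row has a prescribed number of *marked* entries, and marked entries stay marked. The value of an entry is the total weight of the levels at which it is marked.

A k-partition amounts to choosing, in each row, nested sets of cells of the prescribed sizes. By (2), a column with $c$ marks contributes $h(c/m)$ times the weight of the level.

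Both reductions use a *dummy row* with $k-K$ marks at every level. The $K$ columns that receive its unmarked entries are called *special*.

**Lemma 8:** Minimizing the sum of the second largest entries of the columns is strongly NP-hard.

**Proof:** Take $k=2\mu+K$, the dummy row, and one row per vertex. There are levels $t=1,\dots,\mu$ of weight one. At level $t$, row $v$ has $2t$ marks if $v\in e_t$, and $2t-1$ marks otherwise. The cost of a level is the number of columns with at least two marks.

Given a partition, choose a largest entry in each special column. Let $S$ be the set of vertices whose rows supply these entries. Every mark in a row $v\notin S$ shares its column with another mark. Since $|S|\le K<\nu$, level $t$ costs at least $2t-1$, and at least $2t$ unless $e_t\subseteq S$.

Conversely, take any set $S$ of $K$ vertices. Put the largest entry of each row of $S$ in a special column of its own, and sort the other nonzero entries into the ordinary columns. This attains the bounds. So the optimum is $\sum_t2t-\kappa$ exactly when a $K$-clique exists. □

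**Lemma 9:** If $h$ is discontinuous at an interior point, then $max(f,\Sigma)$ is strongly NP-hard.

**Proof:** By mirroring, assume that $h$ jumps down by $J>0$. The weight at the corresponding rank $r$ is $-J+O(1/m)$. For large $m$, the other weights at ranks $r-1,\dots,r+\nu-1$ are $O(1/m)$.

Take the instance of Lemma 8. Add $r-2$ rows with all entries $\mu$, and then zero rows up to a total of $m$. Up to a constant, $\Sigma$ equals $-J$ times the objective of Lemma 8, with an error $O(\nu\mu k/m)$. A polynomially large $m$ makes this error less than $J/3$. □

For the remaining functions we isolate a window of ranks containing both a concave and a convex feature. Given $m$ and $s$, put
$$G(z)=h\Big(\frac{s+z}m\Big)-h\Big(\frac sm\Big),\qquad \tilde G(z)=\max\{G(z),\,zG(1)\}.$$

**Lemma 10:** Let $h$ be continuous on $(0,1)$, and neither convex nor concave on $[0,1]$. After mirroring if necessary, for every $\nu$ one can compute integers $m=O(\nu)$, $s\ge1$ and $N>\nu$, with $s+N\le m$, such that:

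(a) $\tilde G$ is convex on $\{0,\dots,N\}$, with a positive second difference at $N-1$;

(b) $\tilde G(z+1)-\tilde G(z)<-G(-1)$ for $0\le z<\nu$.

**Proof:** Cut $(0,1)$ into finitely many open intervals on which $h$ is a polynomial and is linear, strictly convex or strictly concave. A *convex bend* is one of the following:

- a strictly convex interval;
- an interior point at which the slope jumps up;
- an endpoint of $[0,1]$ at which $h$ exceeds its one-sided limit.

Define *concave bends* symmetrically. Both kinds occur, so some two consecutive bends have opposite kinds. Mirroring preserves the kinds and reverses the order. We may thus assume that the concave bend comes first.

In each case below we choose a rational point $u$ and take $s=um$, or $s=1$ if $u=0$. The number $m$ is a sufficiently large multiple of $\nu$ and of the relevant denominators.

Suppose first that the concave bend is a point $u$, immediately followed by a strictly convex interval. Take $N=\nu+1$. Then $G=\tilde G$ is strictly convex on $\{0,\dots,N\}$, and its increments are $G(1)+O(\nu/m^2)$. On the other hand, $-G(-1)-G(1)\ge c/m$ for a constant $c>0$. This gives (a) and (b).

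Otherwise the concave bend is an interval, or a point followed by a linear piece. In the latter case let $u$ be that point. In the former, choose $u$ inside the interval, close to its right end. Between the two bends $h$ follows a line, and the convex bend lifts it above that line. Hence $h$ is concave on some interval $(u,w)$, and its right tangent at $u$ passes strictly below $(v,h(v))$ for some rational $v>u$.

For large $m$ we have $G(1)<-G(-1)$, and the line through the grid points $s$ and $s+1$ is close to this tangent. So there is a least $N\ge1$ with $G(N)>NG(1)$, and $s+N\le vm$. Concavity gives $s+N\ge wm$, whence $N>\nu$. Now $\tilde G(z)=zG(1)$ for $0\le z<N$, and both claims follow. □

**Lemma 11:** Under the hypotheses of Lemma 10, $max(f,\Sigma)$ is strongly NP-hard.

**Proof:** Start from a regular graph, and take $k=4N(\mu+1)+K$. Use $s-1$ rows that are always fully marked, $m-s-N$ rows that are never marked, the dummy row, and $N$ *active* rows. Among the active rows, $\nu$ represent the vertices. The levels are as follows.

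- Level 0 has a large weight $\Omega$. Each vertex row has one mark, and the other active rows have none.
- Level $t=1,\dots,\mu$ has weight one. The rows of the two ends of $e_t$ have $4Nt$ marks, and the other active rows have $4Nt+2$.

Up to a constant, a column with $z+1$ marks in the dummy and active rows contributes $G(z)$. In each column that has such marks at level 0, call one of them its *base*, choosing the dummy mark when it is present.

*Upper bound.* Suppose that $j$ special columns have no base. Then $\nu-K+j$ marks at level 0 are not bases. Since $\tilde G$ is convex and $\tilde G(0)=0$, this level has value at most
$$jG(-1)+\tilde G(\nu-K+j).$$
By (b), this is less than $\tilde G(\nu-K)$ when $j\ge1$. The values of $G$ are bounded and have a common denominator polynomial in $m$. So a polynomially large $\Omega$ makes this loss exceed any gain at the other levels.

If $j=0$, the bases of the special columns come from a set $S$ of $K$ distinct vertices. Remove all bases and consider level $t$. By convexity, as in Lemma 1, its value is at most the $\tilde G$-value of the sorted arrangement of the remaining marks. With $i=|S\cap e_t|$, that arrangement has $4Nt-1$ full columns, followed by columns of heights
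$$N-i,\qquad N-2,\qquad N-2-K+i.$$
The bound is thus a constant depending on $t$, plus
$$g(i)=\tilde G(N-i)+\tilde G(N-2-K+i).$$
By (a), $g(0)-2g(1)+g(2)>0$. The graph is regular, so $\sum_t|S\cap e_t|$ does not depend on $S$. The total bound is therefore a strictly increasing affine function of the number of edges inside $S$.

*Attaining the bound.* Given $S$, put the first mark of each of its rows in a special column of its own. At every level, including level 0, sort the other active marks into the ordinary columns. Whenever a column of height $z$ has $G(z)<\tilde G(z)$, spread its marks singly over $z$ columns, so that they contribute $zG(1)=\tilde G(z)$.

Full columns are never spread, since (a) implies $\tilde G(N)=G(N)$. At most $3N$ partially marked columns are used at a level, and we choose them among the columns that are full at the next level, if there is one. The marked sets are then nested.

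The optimum therefore reveals whether some $K$ vertices span $\kappa$ edges. □

### 5.3 Two order statistics

Here $f=ax+by$, and we use three kinds of entries. Labels are integers between $-2k$ and $2k+2$, and $M$ is polynomially large.

- A *low* entry with label $\ell$ has value $\ell/|a|$.
- A *high* entry with label $\ell$ has value $M+\ell/|b|$ if $ab<0$, and $M-\ell/b$ if $a,b>0$.
- A *neutral* entry has value $(2k+3)/|a|$, above all lows and below all highs.

Unspecified entries are neutral.

Each construction uses convenient ranks for $x$ and $y$. To obtain the ranks prescribed by $h$, take $m$ large and add constant rows. Very small rows increase the number of ranks below $x$, neutral rows the number between $x$ and $y$, and very large rows the number above $y$. None of these rows affects the arguments.

**Lemma 12:** If $a<0<b$ and $y$ is interior, then $min(f,U)$ is strongly NP-hard.

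**Proof:** Let $x$ be the minimum and $y$ the second largest entry. The *level* of a column is its smallest low label. An *exception* is a high entry whose label exceeds the level of its column. Every column will contain a low and two highs, so $f\le bM$ means that it has at most one exception.

Divide the positions $1,\dots,k$ into five consecutive zones:

1. $Z_0$, of size $2\mu+\nu$;
2. $Z_1$, of size $\mu-\kappa$;
3. one position for each edge;
4. one position for each vertex;
5. $Z_2$, of size $K$.

Take one *clock* row of lows labelled $2c+1$, for $c=1,\dots,k$, and $k+1$ clock rows of highs labelled $2c$. In a feasible partition, one of the latter rows has no exception. Order the columns by level. By dominance, column $c$ has level $2c$, and is called *down*, or level $2c+1$, and is called *up*.

The remaining rows are listed with their effects.

- Let $g=|Z_0|+|Z_1|$. One row has $g$ lows labelled $2g+1$ and $k-g$ highs labelled $2(k-K+1)$. Its lows fill the first $g$ columns. It therefore uses up the exception of every edge column and every vertex column.
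- For each edge position $c$, a row has $|Z_0|$ lows labelled $2|Z_0|+1$ and $k-c+1$ highs labelled $2c+1$. Its lows fill $Z_0$. If $c$ is down, it needs an exception in $Z_1$.
- For each vertex position $c$, a row has $c-1$ lows labelled $2c$ and one high labelled $2k+2$. If $c$ is up, its lows fill the columns before $c$, and it needs an exception in $Z_2$.
- For each edge $c$ and each of its ends $c'$, a row has $c-1$ lows labelled $2c$ and $k-c'+1$ highs labelled $2c'+1$. If $c$ were up and $c'$ down, it would need an exception between $c$ and $c'$, which is impossible.

Thus at least $\kappa$ edges are up, their ends are up, and at most $K$ vertices are up. These vertices form a $K$-clique.

Conversely, given a clique, prescribe level $2c+1$ for its vertices and edges, and level $2c$ elsewhere. Start with all rows sorted. For each down edge, move one high of its row to a column of its own in $Z_1$. For each up vertex, move the high of its row to a column of its own in $Z_2$.

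For each down vertex, and each incidence with a down vertex, move one high of the row to a column of its own in $Z_0$. The displaced low moves to column $c$, which is down in both cases. All low labels are now at least the prescribed levels, and each column has at most one high label above its prescribed level. □

**Lemma 13:** If $a,b>0$ and $x$ is interior, then $min(f,U)$ and $min(f,\Delta)$ are strongly NP-hard.

**Proof:** Let $x$ be the $(\nu+1)$-th smallest entry and $y$ the maximum. Now the *level* of a column is its smallest high label, or $\infty$ if it has no high. A low is *useful* if its label is at most the level of its column. A column of level at most $2k+1$ has $f\le bM$ exactly when it has $\nu+1$ useful lows.

Take $k=\mu+\nu$ positions: $\kappa$ initial ones, then one per vertex, then $\mu-\kappa$ final ones. Identify each vertex with its position. The rows are:

- a clock row of highs labelled $2c+1$, for $c=1,\dots,k$;
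- for each vertex $v$, a row of $v-1$ lows labelled 0 and $k-v+1$ lows labelled $2v+1$;
- for each edge $uv$ with $u<v$, a row with one low labelled 0, $u-1$ highs labelled $2u$, and $v-u$ highs labelled $2v$;
- two spare rows, with $\nu$ and $K$ lows respectively, all labelled $2\kappa+2$.

We may also append any number of neutral columns.

Suppose that $U\le bM$. Order the columns by level and consider the first $k$. Column $c$ has level at most $2c+1$. Call it *early* if its level is at most $2c$.

If vertex $v$ is early, its row has at most $k-1$ useful lows in these columns. The rows other than the vertex rows contain $k+K$ lows in total. Since $(\nu+1)k$ useful lows are needed, at most $K$ vertices are early.

Spare lows are not useful in the initial columns. So each initial column contains the low of some edge $uv$. The $u-1$ highs labelled $2u$ in that row then do not fit in the first $u-1$ columns, so $u$ is early. The same argument, applied to all $v-1$ highs, shows that $v$ is early. We have found $\kappa$ edges on at most $K$ vertices.

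Conversely, given a clique, prescribe level $2c$ for its vertices and level $2c+1$ elsewhere. Arrange the clock and vertex rows by increasing label. Put the lows of the clique edges in distinct initial columns, and those of the other edges in distinct final columns. Put the highs of each edge row, by increasing label, in its first free cells. Let the first spare row supply all vertex columns, and the second the clique columns. Every high label is at least the prescribed level, and each column has $\nu+1$ low labels at most that level. Hence $U\le bM$.

For $\Delta$, append more neutral columns than there are non-neutral entries. Every partition then has a neutral column, of measure $f_0$ say. In the partition just constructed, $L=f_0$ because $M$ is large. So $\Delta\le bM-f_0$ is attainable exactly when a clique exists. □

**Lemma 14:** If $a>0>b$ and both $x$ and $y$ are interior, then $min(f,U)$ is strongly NP-hard.

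**Proof:** We use two budgets on the incidences of a graph, an idea that goes back to Kuo and Fuchs [7]. There are $K$ initial positions, then one position for each pair $(e,v)$ with $v\in e$, then $\mu-\kappa$ final positions. The rows are:

- for each vertex $v$, a row of lows, whose $c$-th label is $2c+1$ if position $c$ involves $v$, and $2c$ otherwise;
- for each edge $e$, a row of highs, whose $c$-th label is $2c$ if position $c$ involves $e$, and $2c+1$ otherwise;
- a dummy row of lows, with $K$ labels 0 and the rest $2k+2$;
- a dummy row of highs, with $\mu-\kappa$ labels $2k+2$ and the rest 0.

Let $x$ be the second largest low and $y$ the second smallest high. Then $f\le bM$ means that the label of $x$ is at most that of $y$.

Take a feasible partition. In each of the $K$ columns with dummy low 0, choose a largest low, and let $S$ be the set of vertices supplying these entries. Similarly, choose a smallest high in each column with dummy high $2k+2$, and let $F$ be the set of edges supplying them.

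Every entry of a vertex row outside $S$ is at most the $x$ of its column. Every entry of an edge row outside $F$ is at least the $y$ of its column. If position $c=(e,v)$ had $e\notin F$ and $v\notin S$, dominance would give $2c+1\le2c$. So at least $\kappa$ edges have both ends in $S$, and $S$ is a $K$-clique.

Conversely, given a clique, start with sorted rows. Move the last entry of each clique vertex to an initial column of its own, shifting the entries in between to the right. Move the first entry of each edge outside the clique to a final column of its own, shifting to the left.

In column $c$, the label of $x$ is now at most $2c$, or at most $2c+1$ if $c$ involves a vertex outside the clique. The label of $y$ is at least $2c+1$, or at least $2c$ if $c$ involves a clique edge. These two special cases never coincide. □

**Lemma 15:** If $ab<0$, then $min(f,\Delta)$ is strongly NP-hard.

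**Proof:** Replacing $f$ by $-f$, assume that $a<0<b$. Let $x$ be the minimum and $y$ the maximum. Take a monotone formula with clauses of both signs. Position 1 is followed by one position for each positive clause, then each variable, then each negative clause. The rows are:

- a clock row of lows labelled $2c+1$ and a clock row of highs labelled $2c$, for $c=2,\dots,k$, each with one further label $-2k$;
- for each variable $v$, a row with one low labelled $2v$, and a row with one high labelled $2v+1$;
- for each variable $v$ of a positive clause $c$, a row with one high labelled $2c+1$ and $v-1$ lows labelled $2v$;
- for each variable $v$ of a negative clause $c$, a row with one low labelled $2c$ and $k-v$ highs labelled $2v+1$.

Suppose that $\Delta=0$. Then the label of $y$ minus the label of $x$ is the same in all columns. In the column containing the low $-2k$, this difference is either 0 or greater than $2k$. In the other columns it is at most $2k$. So it is 0, and the common label of $x$ and $y$ is the *level* of the column.

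Order the columns by level. By dominance, column $c\ge2$ has level $2c$ or $2c+1$. Call variable $v$ true if its level is $2v$.

For a positive clause $c$, no low has label $2c$. So its column contains the high $2c+1$ from the row of one of its variables $v$. The $v-1$ lows of that row need other columns of level at most $2v$, which forces $v$ to be true. Symmetrically, each negative clause contains a false variable.

Conversely, take a satisfying assignment. Prescribe level $-2k$ for column 1, level $2c+1$ for positive clauses and false variables, and level $2c$ for the rest. Sort the clock rows. A single low or high from another row goes to the column whose level equals its label, provided that this column exists and that the literal of the row, if it has one, is true. Otherwise a single low goes to column 1 and a single high to column $k$.

The repeated lows of a literal row fill its first free cells, and the repeated highs fill its last free cells. They occupy column $v$ only if the literal is true. In every column, the smallest low label and the largest high label now equal the prescribed level. Hence $\Delta=0$. □

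### 5.4 Proofs of the dichotomy theorems

**Proof of Theorem 1:** Lemma 1 gives the algorithms. If $h$ is neither convex nor concave, Lemma 9 or Lemma 11 proves hardness of maximization. Applying this to $-h$ proves hardness of minimization. □

If $h$ is not a step function with at most two jumps, three weights are nonzero for some $m$, and Lemma 7 applies. Multiples of an order statistic are covered by Lemma 2. So only two-term measures remain in Theorems 2 and 3.

**Proof of Theorem 2:** Cases (i) and (ii) are Lemmas 4 and 5 and their mirror images. The only further case in (iii) is $a<0<b$, which is in Lemma 2.

Suppose that (i)–(iii) all fail. If $a<0<b$, one order statistic is interior, and Lemma 12 or its mirror image applies. If $a,b>0$, then $x$ is interior and Lemma 13 applies. The case $a,b<0$ is its mirror image. If $a>0>b$, both order statistics are interior and Lemma 14 applies. □

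**Proof of Theorem 3:** If $ab<0$, use Lemma 15. If $ab>0$ and neither order statistic is interior, use Lemma 6. Otherwise, mirroring and changing the sign of $f$ as needed, we obtain $a,b>0$ with $x$ interior, and Lemma 13 applies. □

## 6 On the remaining cases

Theorems 1–3 are complete for admissible measures. One-sided continuity excludes interpolated quantiles, such as the average of the two middle entries when $m$ is even. We do not classify those measures.

For $max(f,U)$, $min(f,L)$ and $max(f,\Delta)$, Lemma 3 covers only piecewise linear $h$. Lemma 15 uses an unbounded number of rows, so we make no claim about $min(f,\Delta)$ for opposite signs and fixed $m$.

## 7 Applications

In the scheduling model of [2], rows are facilities, entries are lot durations, and columns are working periods. If a period ends when all facilities have finished, sorting the rows minimizes the total duration.

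Suppose instead that a period ends once a fixed fraction of the facilities, strictly between 0 and 1, have finished. Its length is then an interior order statistic. The balanced partition makes the longest period as short as possible, and the periods as equal as possible. Minimizing their total length, however, is strongly NP-hard. By Theorem 4 it becomes polynomial when the number of facilities is fixed.

## 8 Conclusions

For piecewise linear admissible $h$, all eight combinations of a global measure with minimization or maximization are now classified. The 32 problems of [2] are the cases belonging to four such functions. For every admissible $h$, the five objectives that involve all columns are polynomial or strongly NP-hard according to an explicit criterion. For the sum, the criterion is convexity or concavity. For the other objectives, it depends only on the number, position and signs of the order statistics used.
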